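# The blind completion problem for randomly erased strings

Claude

*Autonomous unpublished manuscript*

## Abstract

Strings of length $k$ are drawn from an unknown population, and some letters of each are erased. We ask how well the strings can be restored from these observations alone. The benchmark is Bayes' rule, which knows the population.

We work in the generative model of Halperin and Karp, in which letters are missing at random. We assume that each position is revealed with probability at least a constant $\alpha>0$, conditioned on the string and on which other positions are revealed. We give a polynomial-time algorithm with the following guarantee, for every fixed $\gamma>0$ and every population of $M$ strings. Given $N\ge (M\log k)^{1+\gamma}$ observations, it restores whole strings with error probability at most that of Bayes' rule plus $N^{-\Omega(1)}$. The strings need not be separated, and the erasure mechanism is unknown apart from $\alpha$.

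The sample size is nearly optimal, since $\Omega(M\log k)$ observations can be necessary. In contrast, learning the population itself can take $\Omega(M^{\log_2(1/\alpha)})$ observations, and the minimum-entropy cover can remain worse than Bayes' rule with unlimited data.

## 1. Introduction

A receiver who knows a code can correct erasures by choosing the most probable codeword that fits the received word. Many data sets contain similar redundancy, but come without a codebook. The chromosomes in a population, for example, carry a limited number of haplotypes in any given region. A geneticist who fills in missing bases must discover these haplotypes from the same incomplete data that are to be repaired.

Halperin and Karp [8] introduced a generative model for such problems, with the aim of recovering the source and the origin of each data point. They showed that the jointly most likely assignment is a set cover of minimum entropy, and that the greedy algorithm is within three bits of this minimum. Cardinal, Fiorini and Joret [4] later found the optimal constant, $\log_2 e$. Two questions remain. First, a small entropy does not guarantee that the assigned strings are the true ones, and the evidence for this in [8] is experimental. Second, strings of length $k$ give exponentially many sets. The greedy algorithm is efficient when $k$ is logarithmic, while for general $k$ the problem is APX-hard [8].

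The closest rigorous results concern lossy population recovery, introduced by Dvir et al. [7] and solved in polynomial time by Moitra and Saks [12]. Suppose that each bit is revealed independently with probability $\alpha$. Estimating all frequencies to within $\eta$ takes $\eta^{-2\max\{1,(1-\alpha)/\alpha\}}$ observations, up to logarithmic factors, and this is tight for long strings [13] (see also [6]). To imitate Bayes' rule on $M$ strings by this route, one takes $\eta$ of order $1/M$. The resulting sample size is at best $M^2$, and it is $M^{18}$ when $\alpha=1/10$.

Competing with a rule that knows the prior is Robbins' empirical Bayes problem [15]. Maximum likelihood estimation of the prior [11] is known to solve it in settings such as Gaussian noise on the line [9]. In high dimension, Romanov, Bendory and Ordentlich [16] showed that a random Gaussian codebook below capacity can be learned from linearly many samples, by an exponential-time algorithm. We are not aware of an earlier almost linear sample bound for matching Bayes' rule on an arbitrary population of erased strings, even without a limit on running time.

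In this paper we prove such a bound and attain it in polynomial time. We add one assumption to the model of [8]: each position is revealed with probability at least a constant $\alpha$, given the string and the set of other revealed positions. For a population of $M$ strings, $(M\log k)^{1+o(1)}$ observations then suffice to come within any fixed $\varepsilon$ of the Bayes error. The exponent of the running time depends on $\alpha$, but the limiting exponent of the sample size does not. The Bayes error need not be small. Populations with many rare strings are also allowed, with $M$ replaced by the expected number of distinct strings underlying the sample.

The algorithm solves a convex relaxation of the minimum-entropy cover problem over a short list of candidates. Its analysis rests on two facts. The first is that any collection of partial strings has only polynomially many completions that are well supported at every position. The second is a stability inequality: two populations of moderate support that generate nearly the same observations can be decoded by the same rule, even when the populations are far apart.

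## 2. The soft cover problem

Throughout, $\log$ is the binary logarithm and $\ln$ is the natural one. Fix a finite alphabet $\Sigma$ and a length $k\ge2$. In running times, comparing two letters takes one step.

A *string* is an element of $\Sigma^k$, and $d$ denotes Hamming distance. An *observation* is an element $y$ of $(\Sigma\cup\{*\})^k$. It *reveals* position $i$ if $y(i)\ne *$, and $|y|$ is the number of positions it reveals. We write $y\preceq y'$ if $y'$ is obtained from $y$ by replacing some stars, possibly none, with letters. A string $x$ is *compatible* with $y$, written $x\sim y$, if $y\preceq x$. For a real function $\sigma$ on strings, put
$$\sigma(y)=\sum_{x\sim y}\sigma(x).$$

A *cover* assigns a compatible string to each of the observations $y_1,\dots,y_n$. Its entropy is that of the empirical distribution of the assigned strings. In nats, the minimum entropy of a cover equals
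$$\min_\nu\ -\frac1n\sum_{j=1}^n\ln\max_{h\sim y_j}\nu(h),$$
where $\nu$ ranges over distributions on strings. Replacing the maximum by a sum gives a convex problem, the usual maximum likelihood problem for a mixture. We use a version that tolerates a few unexplained observations.

**Definition 1.** The soft cover problem.

*Input:* Observations $y_1,\dots,y_n$ and a nonempty list $\mathcal H$ of strings.

*Output:* A distribution $\nu$ on $\mathcal H$.

*Goal:* Maximize $\ell(\nu)=\frac1n\sum_{j=1}^n\ln\left(\nu(y_j)+\frac1n\right)$.

The objective is concave, and its partial derivatives are at most $n$. Standard convex optimization therefore finds its maximum to within $1/n$ in time polynomial in $n$, $k$ and $|\mathcal H|$. Our list will consist of the following strings.

**Definition 2.** A string $h$ is *$\theta$-supported* by $y_1,\dots,y_n$ if there is a distribution on $\{j:h\sim y_j\}$ under which every position is revealed by $y_j$ with probability at least $\theta$.

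This property can be tested by linear programming.

## 3. A random erasure model

A *population* is a distribution $\mu$ on strings. A *channel* is a nonnegative function $q$ on observations such that $\sum_{y:\,x\sim y}q(y)=1$ for every string $x$. A string $X$ is drawn from $\mu$, and each compatible $y$ is then observed with probability $q(y)$. The observation $Y$ thus has the law
$$P(y)=q(y)\mu(y).$$
This is the model of [8] applied to strings. In Rubin's terminology [17], the letters are missing at random.

The channel is *$\alpha$-revealing* if
$$q(y')\ge\alpha\,\bigl(q(y)+q(y')\bigr)\tag{1}$$
whenever $y'$ is obtained from $y$ by filling in one star. Equivalently, each position is revealed with probability at least $\alpha$, given the string and the set of other revealed positions.

Independent erasures satisfy (1) if every position has erasure probability at most $1-\alpha$. So do mixtures of such channels, which describe specimens of varying quality. Another example is a reader whose probability of failure depends on its previous output symbol and always lies in $[a,1-a]$. Here one may take $\alpha=a^2$.

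A *completion rule* $f$ maps each observation to a compatible string. Its error is $\operatorname{err}(f)=\Pr[f(Y)\ne X]$, so one wrong letter counts as a failure. For a distribution $\nu$, let $f_\nu(y)$ be a string compatible with $y$ of greatest $\nu$-value. The optimal rule is Bayes' rule $f_\mu$, and we write $\beta=\operatorname{err}(f_\mu)$.

**Definition 3.** The blind completion problem.

*Input:* $N$ independent observations from an unknown population and an unknown $\alpha$-revealing channel.

*Output:* A completion rule $f$.

*Goal:* Minimize $\operatorname{err}(f)-\beta$.

We measure the size of the population by
$$M=\sum_x\min\{1,N\mu(x)\}.$$
This number lies between $1$ and the size of the support of $\mu$. Up to a constant factor, it is the expected number of distinct strings among $N$ draws. Directly from the definition,
$$\sum_x\min\{\mu(x),\tau\}\le M\tau\qquad\text{for all }\tau\ge1/N.\tag{2}$$

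We compare populations by means of the quantities
$$\|\sigma\|_{\rm obs}=\sum_yq(y)\,|\sigma(y)|,\qquad \|\sigma\|_{\rm dec}=\sum_yq(y)\max_{x\sim y}|\sigma(x)|.$$
Both satisfy the triangle inequality, and both are at most $\|\sigma\|_1$. For $\sigma=\mu-\nu$, the first is the $\ell_1$ distance between the two laws of the observation. The second controls decoding. Indeed, since $\nu(f_\nu(y))\ge\nu(f_\mu(y))$,
$$\operatorname{err}(f_\nu)-\beta=\sum_yq(y)\bigl[\mu(f_\mu(y))-\mu(f_\nu(y))\bigr]\le2\|\mu-\nu\|_{\rm dec}.\tag{3}$$

## 4. The complexity of blind completion

Our main result is the following.

**Theorem 1.** *Fix a rational $\alpha\in(0,1]$. There is a deterministic algorithm, depending only on $\alpha$, that takes $N\ge16$ observations and outputs a distribution $\hat\nu$ in time $N^{O(1/\alpha)}k^{O(1)}$. For every alphabet, population and $\alpha$-revealing channel, it has the following properties.*

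*(i) For every $\gamma>0$ there are $c,C>0$, depending only on $\alpha$ and $\gamma$, such that if $M\log k\le N^{1-\gamma}$, then*
$$\mathbb E\operatorname{err}(f_{\hat\nu})\le\beta+CN^{-c}.$$

*(ii) For every $\varepsilon\in(0,1)$ there is $C$, depending only on $\alpha$ and $\varepsilon$, such that if $M\log k\le N\exp(-C\sqrt{\ln N}\,\ln\ln N)$, then*
$$\mathbb E\operatorname{err}(f_{\hat\nu})\le\beta+\varepsilon.$$

Let $n=\lfloor N/2\rfloor$. The algorithm has two steps.

1. List all strings that are $(\alpha/2)$-supported by the first $n$ observations. Call the list $\mathcal H$. If it is empty, insert an arbitrary string.
2. Solve the soft cover problem for $\mathcal H$ and the next $n$ observations, to within $1/n$. Output the solution $\hat\nu$.

We show first that $\mathcal H$ is short and contains most of the population, then that $\|\mu-\hat\nu\|_{\rm obs}$ is small, and finally that $\|\mu-\hat\nu\|_{\rm dec}$ is small. Put
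$$\delta=\frac{M\log k}{N}.$$
In both parts of the theorem, $1/N\le M/N\le\delta\le1$, and we assume this in the analysis. The constants in $O(\cdot)$ in Lemmas 1–3 are absolute.

### 4.1. The list of candidates

The first lemma holds for every input. Its proof adapts the entropy argument behind Shearer's inequality [5] and the fractional cover bound for joins [1]. Here the fractional cover is allowed to depend on the string being counted. Growing a list one position at a time is also the method of [7].

**Lemma 1.** *Let $\theta\in(0,1]$ be a fixed rational number. Any $n$ observations $\theta$-support at most $n^{1/\theta}$ strings, and these can be listed in time $n^{1/\theta}(nk)^{O(1)}$.*

**Proof.** Suppose that there are $K\ge1$ such strings, and let $G$ be uniform among them. Given $G$, draw an index $J$ from a distribution as in Definition 2.

Fix a position $i$ and condition on the prefix $G_{<i}$. For each possible value $b$ of $G_i$, let $\pi(b)\ge\theta$ be the conditional probability that $y_J$ reveals $i$, given $G_i=b$. Generate a variable $Z$ from $J$ as follows. If $y_J(i)$ is a letter $b$, set $Z=b$ with probability $\theta/\pi(b)$. In all other cases set $Z=*$.

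Whatever the value of $G_i$, the variable $Z$ equals $G_i$ with probability exactly $\theta$, and equals $*$ otherwise. By the data processing inequality,
$$I(G_i;J\mid G_{<i})\ge I(G_i;Z\mid G_{<i})=\theta\,H(G_i\mid G_{<i}).$$
Summing over $i$ gives $\log n\ge I(G;J)\ge\theta\log K$.

For the algorithm, truncate the observations to their first $i$ positions, and let $\mathcal H_i$ be the set of strings of length $i$ that the truncations $\theta$-support. The bound just proved applies to every $\mathcal H_i$. Each member of $\mathcal H_{i+1}$ extends a member of $\mathcal H_i$ by one of the at most $n$ letters observed at position $i+1$. We test each such extension by linear programming. □

Let $\zeta$ be the $\mu$-probability of the strings outside $\mathcal H$.

**Lemma 2.** $\mathbb E\,\zeta=O(\alpha^{-1}\delta\ln N)$.

**Proof.** Let $t=\lceil(8/\alpha)\ln(kn)\rceil$, and consider a string $x$ with $\mu(x)\ge2t/n$. By Chernoff's bound, $x$ is drawn fewer than $t$ times with probability at most $e^{-t/4}\le1/n$.

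Suppose that it is drawn $s\ge t$ times. A given position is revealed in fewer than $\alpha s/2$ of these draws with probability at most $e^{-\alpha s/8}\le1/(kn)$. If this happens at no position, the uniform distribution on these draws shows that $x$ is $(\alpha/2)$-supported. Thus $\Pr[x\notin\mathcal H]\le2/n$.

By (2), the remaining strings have total probability at most $2tM/n$. Hence $\mathbb E\,\zeta\le(2tM+2)/n$, which gives the lemma. □

### 4.2. Fitting the frequencies

We use three standard inequalities (see [3]). For independent $Y_1,\dots,Y_n$ with law $P$, write $P\varphi=\mathbb E\varphi(Y_1)$ and $P_n\varphi=\frac1n\sum_j\varphi(Y_j)$. Let $s_1,\dots,s_n$ be independent uniform signs.

- *Symmetrization.* For a bounded family of functions $\varphi$, we have $\mathbb E\sup_\varphi(P_n-P)\varphi\le\frac2n\mathbb E\sup_\varphi\sum_js_j\varphi(Y_j)$.
- *Contraction.* If $t$ ranges over a bounded subset of $\mathbb R^n$ and each $\psi_j$ is $1$-Lipschitz, then $\mathbb E\sup_t\sum_js_j\psi_j(t_j)\le\mathbb E\sup_t\sum_js_jt_j$.
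- *Bernstein's bound for maxima.* Suppose that each of $L$ variables is a sum of independent centered terms of absolute value at most $B$ and total variance at most $V$. Then their maximum has expectation at most $\sqrt{2V\ln L}+(B/3)\ln L$.

The next proof follows the usual midpoint argument for likelihoods [2], with contraction used as in [14]. The normalization of $q$ supplies a variance bound that makes an almost linear sample sufficient.

**Lemma 3.** $\mathbb E\|\mu-\hat\nu\|_{\rm obs}=O(\alpha^{-1}\delta^{1/6}\ln N)$.

**Proof.** Condition on the first $n$ observations, so that $\mathcal H$ and $\zeta$ are fixed. Let $Y_1,\dots,Y_n$ be the next $n$ observations. Put $w=1/n$ and $b=\ln(n+1)$. For a distribution $\nu$ on $\mathcal H$, define
$$\varphi_\nu(y)=\ln\frac{(\mu(y)+\nu(y))/2+w}{\mu(y)+w}.$$
Note that $|\varphi_\nu|\le b$.

We first bound $P_n\varphi_{\hat\nu}$ from below. Let $\mu'$ equal $\mu$ on $\mathcal H$ and zero elsewhere. Some distribution on $\mathcal H$ dominates $\mu'$, so $\ell(\hat\nu)\ge\ell(\mu')-w$. Write $\mu'(y)=(1-a(y))\mu(y)$. Then $0\le a(Y)\le1$ and $\mathbb E\,a(Y)=\zeta$. The function
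$$a\mapsto\ln\frac{\mu(y)+w}{(1-a)\mu(y)+w}$$
is convex, vanishes at $0$, and is at most $b$ at $1$. Hence $\mathbb E[\ell(\mu)-\ell(\mu')]\le b\zeta$. By concavity of the logarithm,
$$\mathbb E\,P_n\varphi_{\hat\nu}\ge\tfrac12\mathbb E[\ell(\hat\nu)-\ell(\mu)]\ge-\tfrac12(b\zeta+w).\tag{4}$$

Next we compare $P_n$ with $P$. Put $\tau=\delta^{1/3}/M$. Then $\tau\ge1/N$ and $1/(n\tau)\le3\delta^{2/3}$. Call $y$ *heavy* if $\mu(y)\ge\tau$. If $Y$ is not heavy, then $\mu(X)<\tau$, and by (2) this has probability at most $\delta^{1/3}$. The observations that are not heavy therefore contribute at most $2b\delta^{1/3}$ to $\mathbb E\sup_\nu(P_n-P)\varphi_\nu$.

For heavy $y$, the value $\varphi_\nu(y)$ is a $1$-Lipschitz function of $\nu(y)/\mu(y)\ge0$. Apply symmetrization and contraction. The resulting expression is linear in $\nu$, so its supremum is attained at a single string. The heavy observations thus contribute at most
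$$\frac2n\,\mathbb E\max_{h\in\mathcal H}\sum_js_j\xi_h(Y_j),$$
where $\xi_h(y)=1/\mu(y)$ if $y$ is heavy and $h\sim y$, and $\xi_h(y)=0$ otherwise. We have $\xi_h\le1/\tau$ and
$$\mathbb E\,\xi_h(Y)^2=\sum_{y\text{ heavy},\ h\sim y}\frac{q(y)}{\mu(y)}\le\frac1\tau.$$
By Lemma 1, $\ln|\mathcal H|\le(2/\alpha)\ln N$. Bernstein's bound now gives
$$\mathbb E\sup_\nu(P_n-P)\varphi_\nu=O(\alpha^{-1}\delta^{1/3}\ln N).$$
Combine this with (4), average over the first $n$ observations, and apply Lemma 2. We obtain
$$\mathbb E[-P\varphi_{\hat\nu}]\le O(\alpha^{-1}\delta^{1/3}\ln^2N).\tag{5}$$

It remains to turn (5) into a distance. Let
$$Q(y)=q(y)\left[\frac{\mu(y)+\hat\nu(y)}2+\min\{\mu(y),w\}\right].$$
The total mass of $Q$ is $1+\kappa$, where
$$0\le\kappa\le\sum_x\min\{\mu(x),w\}\le3\delta.$$
Wherever $P(y)>0$ we have $\varphi_{\hat\nu}(y)\le\ln(Q(y)/P(y))$. Put $\bar Q=Q/(1+\kappa)$. Pinsker's inequality gives
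$$-P\varphi_{\hat\nu}\ge\tfrac12\|P-\bar Q\|_1^2-\kappa.$$
The triangle inequality gives $\|P-\bar Q\|_1\ge\frac12\|\mu-\hat\nu\|_{\rm obs}-2\kappa$. Therefore
$$\|\mu-\hat\nu\|_{\rm obs}\le4\kappa+2\sqrt{2(\kappa-P\varphi_{\hat\nu})}.$$
The lemma follows from (5) and Jensen's inequality. □

### 4.3. From observations to strings

Lemma 3 says that the errors $\mu(x)-\hat\nu(x)$ nearly cancel when summed over the strings compatible with a typical observation. Decoding requires control of the individual errors. The inequalities used in population recovery [12,13,6] control the largest error among all strings. The next theorem controls the largest error for each observation, summed over the observations.

**Theorem 2.** *Let the channel be $\alpha$-revealing, and let $\sigma$ be a real function supported on at most $L\ge1$ strings. Let $m\ge1$ and $D\ge(2/\alpha)(2\ln L+m)$ be integers. Then*
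$$\|\sigma\|_{\rm dec}\le2e^{-m}\|\sigma\|_1+\Lambda\|\sigma\|_{\rm obs},\qquad\text{where}\quad\Lambda=\left(\frac e\alpha\sqrt{\frac Dm}\right)^{5\sqrt{Dm}}.$$

The bound involves neither $k$ nor $\Sigma$. For fixed $\alpha$ and $m$, the smallest admissible $D$ gives $\Lambda=L^{o(1)}$.

The idea is to isolate one string compatible with $y$ by a signed combination of observations that reveal a few more letters. The danger is that one observation is used on behalf of too many different $y$. To prevent this, we use a random half of the revealed letters to locate a nearby reference string, and we only add letters that differ from the reference. The added letters then lie among at most $D$ recognizable positions.

The signed combination comes from a polynomial known from approximate inclusion–exclusion [10]. We include a proof with explicit constants.

**Lemma 4.** *For integers $1\le m\le R$, there is a real polynomial $g$ of degree $r=\lceil3\sqrt{Rm}\rceil$ such that $g(0)=1$ and $|g(t)|\le e^{-m}$ for $t=1,\dots,R$.*

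**Proof.** Let $T_r$ be the Chebyshev polynomial of degree $r$. The polynomial $T_r(1-2t/R)$ equals $1$ at $0$ and has absolute value at most $1$ on $[0,R]$. Its $m$ smallest zeros satisfy
$$t_j=R\sin^2\frac{(2j-1)\pi}{4r}\le\frac{\pi^2j^2}{36m}\le\frac je\qquad(1\le j\le m).$$
Move these zeros to the integers by setting
$$g(t)=T_r(1-2t/R)\prod_{j=1}^m\frac{1-t/j}{1-t/t_j}.$$
Then $g(0)=1$, and $g$ vanishes at $1,\dots,m$. For $m<t\le R$, the $j$th factor equals $\frac{t_j}{j}\cdot\frac{t-j}{t-t_j}$, which lies in $[0,1/e]$. □

**Proof of Theorem 2.** Let $A$ be the support of $\sigma$, and let $A_y=\{x\in A:x\sim y\}$. Take $g$ and $r$ from Lemma 4 with $R=2D$.

Given an observation $y$, erase each of its letters independently with probability $1/2$, and call the result $u$. For $u\preceq y$, put $q(u,y)=2^{-|y|}q(y)$. This is the probability of the pair $(u,y)$ given any string compatible with $y$, and $\sum_{u\preceq y}q(u,y)=q(y)$. If $y'$ is obtained from $y$ by filling in $j$ stars, then (1) gives
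$$q(u,y)\le(2/\alpha)^j\,q(u,y').\tag{6}$$

Call $u$ *wide* if $A_u$ contains two strings at distance greater than $D$. Given the input string and the status of the other positions, each position is revealed by $u$ with probability at least $\alpha/2$. Two strings can both lie in $A_u$ only if $u$ reveals no position at which they differ. Hence, for every input string, $u$ is wide with probability at most $L^2(1-\alpha/2)^D\le e^{-m}$. Bounding a maximum by a sum, we get
$$\sum_{u\text{ wide}}\ \sum_{y\succeq u}q(u,y)\max_{x\sim y}|\sigma(x)|\le e^{-m}\|\sigma\|_1.\tag{7}$$

Now fix a $u$ that is not wide and has $A_u\ne\emptyset$. Choose a reference string $z\in A_u$, depending only on $u$. We will use the following consequence twice.

$(\dagger)$ If $y'\succeq u$ and $A_{y'}\ne\emptyset$, then $y'$ shows a letter different from that of $z$ in at most $D$ positions.

Fix $y\succeq u$ with $A_y\ne\emptyset$, and let $x\in A_y$ maximize $|\sigma(x)|$. For strings $h\sim y$, put $F(h)=g(d(h,x))$. Every other member of $A_y$ is at distance between $1$ and $D$ from $x$. Therefore
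$$|\sigma(x)|\le\Bigl|\sum_{h\sim y}\sigma(h)F(h)\Bigr|+e^{-m}\sum_{h\sim y}|\sigma(h)|.\tag{8}$$

A *refinement* of $y$ is an observation $y'$ obtained by filling a set $I$ of starred positions with letters that differ from those of $z$. Its *order* is $|I|$, which may be zero. For $I'\subseteq I$, let $h_{I'}$ be the string that agrees with $y$ where $y$ has a letter, with $y'$ on $I'$, and with $z$ elsewhere. Define
$$c_y(y')=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}F(h_{I'}).$$
The refinements compatible with a string $h\sim y$ correspond to the subsets of the starred positions at which $h$ differs from $z$. By Möbius inversion, $F(h)$ is the sum of $c_y(y')$ over these refinements. Thus
$$\sum_{h\sim y}\sigma(h)F(h)=\sum_{y'}c_y(y')\,\sigma(y'),\tag{9}$$
where $y'$ ranges over all refinements of $y$.

The function $F$ is a sum of functions that each depend on at most $r$ positions. Hence $c_y(y')=0$ if the order of $y'$ exceeds $r$. Suppose that $y'$ has order $j$ and $\sigma(y')\ne0$. By $(\dagger)$, every $h_{I'}$ is within distance $D$ of $z$, and so within distance $2D$ of $x$. It follows that $|F(h_{I'})|\le1$ and $|c_y(y')|\le2^j$.

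Substitute (9) into (8), multiply by $q(u,y)$, and sum over $y\succeq u$. An observation $y'$ with $\sigma(y')\ne0$ is a refinement of order $j$ of at most $\binom Dj$ observations $y$. This is because $y$ is determined by $y'$ and $I$, and $I$ is a subset of the positions in $(\dagger)$. Together with (6), this yields
$$\sum_{y\succeq u}q(u,y)\max_{x\sim y}|\sigma(x)|\le e^{-m}\sum_{y\succeq u}q(u,y)\sum_{h\sim y}|\sigma(h)|+\Lambda_0\sum_{y'\succeq u}q(u,y')\,|\sigma(y')|,$$
where $\Lambda_0=\sum_{j\le r}\binom Dj(4/\alpha)^j$. This inequality is trivial when $A_u=\emptyset$. Summing it over all $u$ that are not wide, and adding (7), we find
$$\|\sigma\|_{\rm dec}\le2e^{-m}\|\sigma\|_1+\Lambda_0\|\sigma\|_{\rm obs}.$$

Finally, $D\ge2m\ge2$ implies that $r\le3D$ and $4\sqrt{Dm}\le r\le5\sqrt{Dm}$. With $a=4D/\alpha\ge r$, we have
$$\Lambda_0\le\sum_{j\le r}\frac{a^j}{j!}\le\Bigl(\frac ar\Bigr)^r\sum_{j\le r}\frac{r^j}{j!}\le\Bigl(\frac{ea}r\Bigr)^r\le\Lambda.\qquad\square$$

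**Proof of Theorem 1.** The running time follows from Lemma 1 and the remark after Definition 1.

Let $\mu_0$ equal $\mu$ on strings of probability at least $1/N$, and zero elsewhere. By (2), $\|\mu-\mu_0\|_1\le\delta$. The function $\sigma=\mu_0-\hat\nu$ has $\|\sigma\|_1\le2$, and it is supported on at most $N+n^{2/\alpha}\le N^{2/\alpha}$ strings. For any integer $1\le m\le\ln N$, Theorem 2 therefore applies with $D=\lceil10\alpha^{-2}\ln N\rceil$. By Lemma 3,
$$\begin{aligned}\mathbb E\|\mu-\hat\nu\|_{\rm dec}&\le\delta+4e^{-m}+\Lambda\bigl(\delta+\mathbb E\|\mu-\hat\nu\|_{\rm obs}\bigr)\\&\le4e^{-m}+O(\alpha^{-1}\Lambda\,\delta^{1/6}\ln N).\end{aligned}\tag{10}$$

For (i), take $m=\lceil c\ln N\rceil$ with $0<c<1$. As $N\to\infty$,
$$\frac{\ln\Lambda}{\ln N}\longrightarrow\frac{5\sqrt{10c}}{\alpha}\,\ln\frac{e\sqrt{10/c}}{\alpha^2}.$$
The limit tends to zero with $c$. Choose $c\le\gamma/24$ so that it is less than $\gamma/12$. Since $\delta\le N^{-\gamma}$, inequality (10) gives
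$$\mathbb E\|\mu-\hat\nu\|_{\rm dec}=O_{\alpha,\gamma}(N^{-c}).\tag{11}$$
Bounded values of $N$ are absorbed by the constant. Now apply (3).

For (ii), take $m=\lceil\ln(16/\varepsilon)\rceil$. The hypothesis forces $\sqrt{\ln N}\ge C$, so $m\le\ln N$ if $C$ is large. We have $\ln\Lambda=O_{\alpha,\varepsilon}(\sqrt{\ln N}\ln\ln N)$. For large enough $C$, each of the two terms in the last line of (10) is at most $\varepsilon/4$. Again apply (3). □

### 4.4. Limitations

The sample size in Theorem 1 is optimal in the worst case, up to the factor $N^{o(1)}$.

**Proposition 1.** *Let positions be erased independently with probability $p=1-\alpha\in(0,1)$, and let $k$ be sufficiently large in terms of $\alpha$. Suppose that the integer $K$ satisfies $1\le K\le e^{\alpha k/4}$ and that $N\le K\ln k/(8\ln(1/p))$. For every algorithm there is a population of at most $K$ binary strings on which its expected error is at least $\beta+1/2$.*

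**Proof.** Choose $K$ strings independently and uniformly, and give each weight $1/K$. The Bayes error is at most the probability that a second of these strings fits the observation. Its average is therefore at most $K(1-\alpha/2)^k\le e^{-\alpha k/4}$.

Tell the algorithm the index of the string behind every observation, including the one to be completed. With probability at least $3/4$, that index occurs at most $4N/K$ times in the sample. In this case each position of the string is, independently, never revealed with probability at least $p^{4N/K+1}\ge p/\sqrt k$. The unrevealed bits are uniform, so the algorithm succeeds with probability at most $(1-p/(2\sqrt k))^k$. Its average error is thus at least $3/4-e^{-p\sqrt k/2}$. □

Condition (1) cannot be replaced by a bound on the marginal probability of revealing each position. Let $k=2$, and reveal exactly one position, chosen uniformly. The uniform populations on $\{00,11\}$ and on $\{01,10\}$ generate the same observations. Both have $\beta=0$, but every algorithm has expected error at least $1/2$ on one of them.

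Theorem 1 also cannot be proved by learning $\mu$ in total variation. The standard example consists of the uniform distributions on the binary strings of even and of odd weight. They generate the same observations unless all $k$ bits are revealed. Under independent erasures, distinguishing them takes $\Omega(\alpha^{-k})=\Omega(K^{\log(1/\alpha)})$ observations, where $K=2^{k-1}$ is the size of each population.

Finally, the minimum-entropy cover does not approach the Bayes error. Take the uniform population on $\{00,01,10\}$ and independent erasures with probability $1/2$. In units of $1/12$, the observations have these probabilities:

| `00` | `01` | `10` | `0*` | `*0` | `1*` | `*1` | `**` |
|---|---|---|---|---|---|---|---|
| 1 | 1 | 1 | 2 | 2 | 1 | 1 | 3 |

Minimizing the entropy means maximizing $\sum_i n_i\log n_i$, where the $n_i$ are the weights of the classes. In an optimal cover, a largest class contains every observation compatible with its string. If this string is $00$, the weights $(8,2,2)$ give the value $28$. If it is $01$ or $10$, the value is at most $7\log7+4\log4<28$. If it is $11$, the value is at most $12\log5<28$.

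These strict inequalities persist, with probability tending to one as $N\to\infty$, when $\mu(00)=1/3-2t$ and $\mu(01)=\mu(10)=1/3+t$ for a small fixed $t>0$. The optimal cover then completes `0*` to $00$, although $01$ is more probable. So does the greedy cover. The expected fraction of errors in each is at least $\beta+3t/4-o(1)$.

## 5. Applications

In both corollaries below, the channel is $\alpha$-revealing and $M\log k\le N^{1-\gamma}$. The exponent $c>0$ and the implied constants depend only on $\alpha$ and $\gamma$.

### 5.1. The haplotype resolution problem

In the haplotype resolution problem of [8], the strings are binary and the task is to complete the given sample itself.

**Corollary 1.** *Under the assumptions of this section, a polynomial-time algorithm completes all $N$ observations so that the expected fraction of incorrect strings is at most $\beta+O(N^{-c})$.*

**Proof.** Split the sample into two halves, and complete each with the rule learned from the other. The quantity $M$ does not increase when $N$ decreases. For large $N$, Theorem 1(i) therefore applies to each half with $\gamma/2$ in place of $\gamma$. □

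No method has an expected error fraction below $\beta$, even if it knows $\mu$. The corollary applies equally to the received words of an unknown erasure code.

Lemma 1 also has a worst-case consequence for this problem. Suppose that an input has a cover by $\theta$-supported strings. The greedy algorithm restricted to these strings runs in time $N^{O(1/\theta)}k^{O(1)}$. By [4], its entropy exceeds that of the best such cover by at most $\log e$ bits.

### 5.2. Learning the source

The parity example shows that the whole population may be out of reach. The part that Bayes' rule can recognize is nevertheless learned, and so are the posterior probabilities.

Let $\rho(x)=\Pr[f_\mu(Y)=x\mid X=x]$. For $x\sim y$, write $\nu(x\mid y)=\nu(x)/\nu(y)$, with value zero when $\nu(y)=0$.

**Corollary 2.** *Under the assumptions of this section, the output of the algorithm satisfies*
$$\mathbb E\sum_x\rho(x)\,|\mu(x)-\hat\nu(x)|=O(N^{-c})$$
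*and, for a fresh observation $Y$,*
$$\mathbb E\max_{x\sim Y}\bigl|\mu(x\mid Y)-\hat\nu(x\mid Y)\bigr|=O(N^{-c}).$$

**Proof.** Put $\sigma=\mu-\hat\nu$. Since $\rho(x)=\sum_{y:f_\mu(y)=x}q(y)$, the first sum is at most $\|\sigma\|_{\rm dec}$.

For the second statement, every $x\sim y$ satisfies
$$\mu(y)\,\bigl|\mu(x\mid y)-\hat\nu(x\mid y)\bigr|\le|\sigma(x)|+|\sigma(y)|.$$
The expectation over $Y$ is therefore at most $\|\sigma\|_{\rm dec}+\|\sigma\|_{\rm obs}$. Both claims now follow from (11) and Lemma 3. □

We do not know whether the factor $\Lambda$ in Theorem 2 can be made independent of $L$. If it can, the overhead in Theorem 1(ii) becomes polylogarithmic. We also leave open whether the exponent of the running time must grow as $\alpha$ tends to zero.
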